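\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand\cU{\mathcal{U}}
\newcommand\cX{\mathcal{X}}
\newcommand\cC{\mathcal{C}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cA{\mathcal{A}}
\newcommand\eps{\varepsilon}
\newcommand\rk{\operatorname{rk}}
\newcommand\core{\operatorname{core}}
\newcommand\err{\operatorname{err}}
\newcommand\opt{\operatorname{opt}}
\newcommand\out{\operatorname{out}}

\title{The Core Mechanism: When Differentially Private\\ Maximization Is Range-Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
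\maketitle

\begin{abstract}
The error of a differentially private maximization algorithm normally grows with the number of items it chooses from. The large margin mechanism of Chaudhuri, Hsu and Song avoids this growth when few items are nearly optimal. When the nearly optimal items are only known to form an interval, growth is unavoidable.

This paper decides the question for every assumption on the near maximizers that is closed under intersection. Range-independent private maximization is possible if and only if a non-private cutting-plane method needs a bounded number $r$ of cuts. Error $O(2^r\log(1/\delta)/\eps)$ then suffices for small $\delta$, and this is optimal in the worst case. The algorithm builds a new objective that has a large margin even when the given one has none. As a consequence, under any zero-one loss, a proper online learner with a finite mistake bound yields a proper private learner.
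\end{abstract}

\section{Introduction}

Many differentially private algorithms~\cite{DMNS06} contain a step that selects a good item from a large collection. In the abstract form of this step there is a universe $\cU$ of $K$ items and an objective $f(y,D)$ that moves by at most one when a record of the dataset $D$ is replaced. The task is to release an item whose value is close to the maximum. The exponential mechanism~\cite{MT07} has error $O(\log(K)/\eps)$, which is useless when the universe is very large.

Chaudhuri, Hsu and Song~\cite{CHS14} sought algorithms that are \emph{range-independent}, meaning that their error does not grow with $K$. They showed that some assumption on the objective is needed. They also found a sufficient one: if at most $\ell$ items are nearly optimal, their large margin mechanism has error $O(\log(\ell/\delta)/\eps)$.

Counting the near maximizers does not tell the whole story. If they always form an affine subspace of $\mathbb F_q^d$, there can be arbitrarily many of them, and yet the error need not depend on $q$. If they always form an interval, which looks like a simpler shape, the error must grow with $K$~\cite{BNSV15,CLNSS23}. Which shapes permit range-independence?

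We answer this for every family of shapes that is closed under intersection. Such a family is called a \emph{convexity space}, and all three examples above are of this kind. The answer is given by a game that involves no privacy. A player names an item, and an adversary shrinks the current convex set so that it excludes the item. The \emph{rank} $r$ of the space is the number of rounds in which the player can force the set to become empty. Suppressing the privacy parameters, we prove
\[
  \Omega\bigl(2^{\log^* r}\bigr)\ \le\ \text{optimal error}\ \le\ \widetilde O\bigl(2^{r}\bigr)
\]
for every convexity space (Theorems~\ref{thm:lb} and~\ref{thm:utility}). So range-independence is equivalent to bounded rank (Corollary~\ref{cor:char}). The upper bound is attained by balls in graphs of large girth (Theorem~\ref{thm:tight}), and the lower bound is nearly attained by intervals. Without closure under intersection the equivalence is false (Proposition~\ref{prop:closure}).

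The algorithm rests on one observation. The player's optimal moves in a convex set form another convex set, which we call its \emph{core}, and among sets of equal rank, passing to the core reverses inclusion. We take cores repeatedly, starting from each set of near maximizers, and record the ranks that appear. If two nested sets produce the same record, then all convex sets between them lead to a common item. Scoring each item by the widest range of levels that lead to it gives a new objective with a large margin. Thus, whenever range-independence is possible in a convexity space, one large margin selection achieves it.

We give two applications. The first turns a proper online learner into a proper private learner for an arbitrary zero-one loss, with no assumption on VC or Littlestone dimension. The second concerns objectives that are unimodal on a graph. There, range-independence is equivalent to bounded treedepth, and the optimal error is logarithmic in the treewidth, up to the cost of maximizing on a line. All of our results concern accuracy; the algorithms are not computationally efficient in general.

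\section{Background}

This section fixes the problem and recalls the cases that were understood before.

\subsection{Definitions of Differential Privacy and Private Maximization}

Datasets $D,D'\in\cX^n$ are \emph{neighbors} if they differ in one entry. A real function of the dataset has \emph{sensitivity} $s$ if its values on neighbors differ by at most $s$. Throughout, $\eps\in(0,1]$ and $\delta\in(0,1)$. We write $\log^* x$ for the number of applications of $\log_2$ that bring $x$ to at most $1$.

\begin{definition}[Differential privacy]
An algorithm $\cA$ is \emph{$(\eps,\delta)$-private} if $\Pr(\cA(D)\in S)\le e^\eps\Pr(\cA(D')\in S)+\delta$ for all neighbors $D,D'$ and all sets $S$ of outputs.
\end{definition}

An \emph{objective} is a function $f:\cU\times\cX^n\to\mathbb R$, with $\cU=\{1,\dots,K\}$, such that each $f(y,\cdot)$ has sensitivity $1$. (This is $n$ times the scale used in~\cite{CHS14}.) A \emph{family} is a collection of subsets of $\cU$ that includes $\emptyset$ and $\cU$. A family closed under intersection is a \emph{convexity space}~\cite{vdV93}, and its members are called \emph{convex}.

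\begin{condition}[Quasi-concavity]
A function $g:\cU\to\mathbb R$ is \emph{$\cF$-quasi-concave} if $\{y: g(y)\ge\tau\}\in\cF$ for every $\tau$.
\end{condition}

Closure of $\cF$ under intersection says exactly that the minimum of two quasi-concave functions is quasi-concave.

\begin{definition}[Optimal error]
$\err_{\eps,\delta}(\cF)$ is the infimum of all $\gamma$ with the following property. For every $n$, $\cX$ and objective $f$, some $(\eps,\delta)$-private algorithm $\cA$ satisfies
\[
  \Pr\Bigl(f(\cA(D),D)>\max_y f(y,D)-\gamma\Bigr)\ge 3/4
\]
on every $D$ for which $f(\cdot,D)$ is $\cF$-quasi-concave.
\end{definition}

The algorithm may be tailored to $f$, and it must be private on all datasets. A class of families \emph{admits range-independence} if $\err_{\eps,\delta}$ is bounded over the class.

\subsection{Previous Algorithms for Private Maximization}

Smith and Thakurta~\cite{ST13} handle a unique near maximizer. The large margin mechanism~\cite{CHS14} and its later variant in~\cite{BDRS18} handle $\ell$ of them. The corresponding convexity space consists of $\cU$ and the sets of size at most $\ell$. Beimel, Nissim and Stemmer~\cite{BNS13} obtain range-independence from a different kind of sparsity, in which each record raises only a few values.

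The same paper~\cite{BNS13} introduced private quasi-concave maximization on a line, where the convex sets are intervals. Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23} showed that the optimal error there is $\widetilde\Theta(2^{\log^*K})$. Optimizing one coordinate at a time extends this to problems in $\mathbb R^d$~\cite{BMNS19,NTY25,KT26}, with bounds that still depend on the range.

Problems about subspaces have range-independent solutions~\cite{KMMST25}. In our setting the reason is that a chain of subspaces is short, so one of them must persist over many levels of the objective. A general convexity space may have arbitrarily large sets, arbitrarily long chains and no coordinates, so none of these arguments applies to it.

\section{The Core Mechanism}

We first define rank and show that it obstructs range-independence. We then give the algorithm and its guarantees.

\subsection{Rank}

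\begin{definition}[Rank]
For a family $\cF$, put $\rk(\emptyset)=0$, and for nonempty $F\in\cF$ put
\begin{equation}\label{eq:rank}
  \rk(F)=1+\min_{y\in F}\ \max\bigl\{\rk(G): G\in\cF,\ G\subseteq F\setminus\{y\}\bigr\}.
\end{equation}
The \emph{rank of $\cF$} is $\rk(\cU)$. For an integer $\ell\ge0$, the \emph{$\ell$-rank} $\rk_\ell$ is $0$ on sets of size at most $\ell$ and follows the same recursion on larger sets. Thus $\rk_0=\rk$.
\end{definition}

In a convexity space, rank is the number of calls to a separation oracle that an optimal deterministic cutting-plane method needs to find a point of an unknown convex set, or to certify that it is empty. It is an analogue of Angluin's equivalence query complexity~\cite{Ang88}. The $\ell$-rank counts the cuts needed to leave at most $\ell$ items.

Intervals have rank $\lceil\log_2(K+1)\rceil$, and affine subspaces of $\mathbb F_q^d$ have rank at most $d+1$. For a third example, let $\cU$ be all sets of at most $b$ products from a large catalogue, and call a collection of them convex if it is closed under pairwise intersection. Querying the least member of the collection shows that the rank is at most $b+1$. Here the size of convex sets, the length of chains and the VC dimension all grow with the catalogue.

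A \emph{splitting tree} of depth $c$ in $\cF$ consists of nonempty sets $F_u\in\cF$, indexed by the binary strings $u$ of length at most $c$, such that $F_{u0}$ and $F_{u1}$ are disjoint subsets of $F_u$. Any query misses one of two siblings, so such a tree forces rank at least $c+1$. Conversely, a convexity space of rank $r$ has a splitting tree of depth $\lfloor\log_2r\rfloor$ (Lemma~\ref{lem:split}). This leads to a lower bound for every convexity space.

\begin{theorem}[Lower bound for every space]\label{thm:lb}
Let $\delta\le\eps/60$. If $\cC$ is a convexity space of rank $r$ and $\log^*r\ge\log^*(\eps/\delta)+2$, then
\[
  \err_{\eps,\delta}(\cC)\ \ge\ \frac{2^{\log^*r-\log^*(\eps/\delta)}}{12\eps}\,\ln\frac{\eps}{8\delta}.
\]
\end{theorem}

\subsection{Algorithm}

Fix a convexity space $\cC$ and an integer $\ell\ge0$. The main case is $\ell=0$; larger values allow us to recover the large margin guarantee.

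One might try to run the cutting-plane method privately. But its cuts are data-dependent sets drawn from an unbounded collection, so they cannot be released. One might instead look for a long range of levels over which the near maximizers keep the same rank, and release an optimal query. This also fails, because the optimal queries can change at every level of that range. They do change monotonically, however, and that allows a recursion.

Let $F$ be nonempty and convex. If $\rk_\ell(F)\ge1$, define
\[
  \core(F)=\bigcap\{G\in\cC: G\subseteq F,\ \rk_\ell(G)=\rk_\ell(F)\}.
\]
This set is convex. It is nonempty because it contains any $y$ attaining the minimum in~\eqref{eq:rank}. If $\rk_\ell(F)=0$, put $\core(F)=F$.

Let $F^0=F$ and $F^{i+1}=\core(F^i)$. Rank does not increase along this sequence (Lemma~\ref{lem:mono}). Let $s$ be the first index with $\rk_\ell(F^{s+1})=\rk_\ell(F^s)$. The \emph{signature} and the \emph{list} of $F$ are
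\[
  \sigma(F)=\{\rk_\ell(F^0),\dots,\rk_\ell(F^s)\},
  \qquad
  L(F)=\begin{cases}F^s&\text{if }\rk_\ell(F^s)=0,\\ \{\min F^{s+1}\}&\text{otherwise.}\end{cases}
\]
The list is a nonempty subset of $F$ with at most $\max\{\ell,1\}$ items.

Call $(A,B)$ a \emph{bracket for $y$} if $A\subseteq B$ are nonempty convex sets, $\sigma(A)=\sigma(B)$, and $y\in L(A)\cap L(B)$. Brackets do not depend on the data. Their key property is that $y$ is on the list of every convex set between $A$ and $B$ (Lemma~\ref{lem:sandwich}).

Let $H$ be the largest number of distinct nonempty convex sets in a chain, and put
\[
  N=\min\bigl\{2^{\rk_\ell(\cU)+1},\,H\bigr\}.
\]
A signature is a subset of $\{0,\dots,\rk_\ell(\cU)\}$, so at most $N$ signatures occur along any chain. Algorithm~\ref{alg:core} scores each item by the widest range of levels that one of its brackets encloses. Its last two steps are a large margin selection in which the number $m$ of near maximizers is fixed in advance.

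\begin{algorithm}[t]
\caption{The core mechanism}\label{alg:core}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}
\REQUIRE Parameters $\eps,\delta$, failure probability $\eta\in(0,1)$, space $\cC$, integer $\ell\ge0$, objective $f$, dataset $D$.
\ENSURE An item of $\cU$, or the failure symbol $\bot$.
\STATE Let $m:=(2N+1)\max\{\ell,1\}$, \ $\lambda:=\frac{12}{\eps}\ln\frac{m}{\delta\eta}$, \ and $\gamma:=(2N+1)\lambda$.
\STATE Let $g:=f(\cdot,D)$ and $g^*:=\max_yg(y)$.
\STATE For each $y$, let $q(y)$ be the largest of $0$ and the numbers
\[
  \min_{z\in A}g(z)-\max\Bigl\{g^*-\gamma,\ \max_{z\notin B}g(z)\Bigr\},\qquad (A,B)\text{ a bracket for }y,
\]
where a maximum over no items is $-\infty$.
\STATE Let $\bar q(y):=\max\{q(y)-q^{(m+1)},0\}$, where $q^{(m+1)}$ is the $(m+1)$-th largest value of $q$, or $0$ if there are at most $m$ items.\label{step:gap}
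\STATE Give each item $y$ weight $e^{\eps\bar q(y)/12}-1$, and give $\bot$ weight $m/\delta$. Return an outcome drawn in proportion to its weight.\label{step:draw}
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Utility Guarantees}

Privacy requires no assumption about the shape of the objective.

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Algorithm~\ref{alg:core} is $(\eps,\delta)$-private for every objective $f$.
\end{theorem}

Appendix~\ref{app:privacy} proves this, and Appendix~\ref{app:utility} proves the next theorem.

\begin{theorem}[Utility guarantee]\label{thm:utility}
Suppose that $\{y:f(y,D)\ge\tau\}$ is convex for all $\tau>\max_yf(y,D)-\gamma$, where
\[
  \gamma=O\Bigl(\frac N\eps\log\frac{2N(\ell+1)}{\delta\eta}\Bigr)
\]
is the value set in Algorithm~\ref{alg:core}. With probability at least $1-\eta$, the algorithm returns an item $I$ with $f(I,D)>\max_yf(y,D)-\gamma$. In particular, every convexity space of rank $r$ has
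\[
  \err_{\eps,\delta}(\cC)=O\Bigl(\frac{2^r\,(r+\log(1/\delta))}{\eps}\Bigr).
\]
\end{theorem}

\begin{remark}
If $\cC$ consists of $\cU$ and the sets of size at most $\ell$, then $\rk_\ell(\cU)\le1$. Theorem~\ref{thm:utility} then gives error $O(\log(\ell/(\delta\eta))/\eps)$ under the margin condition of~\cite{CHS14}, for a given $\ell$. For affine subspaces of $\mathbb F_q^d$ we have $N\le d+1$, so the error is nearly linear in $d$.
\end{remark}

Theorems~\ref{thm:lb} and~\ref{thm:utility}, with the relation between rank and splitting trees, give the characterization.

\begin{corollary}[Characterization of range-independence]\label{cor:char}
Fix $\eps\le1$ and $0<\delta\le\eps/60$. For any class of convexity spaces, the following are equivalent.
\begin{enumerate}
\item The class admits range-independence under $(\eps,\delta)$-privacy.
\item Its spaces have bounded rank.
\item Its spaces have splitting trees of bounded depth only.
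\end{enumerate}
When these hold, error $O(\log(2/\delta')/\eps')$ is achievable for all privacy parameters $\eps',\delta'$.
\end{corollary}

The exponential dependence on $r$ is necessary.

\begin{theorem}[Worst-case optimality]\label{thm:tight}
For every $r\ge4$ and $\delta\le\eps/60$, some convexity space $\cC$ of rank at most $r$ has
\[
  \err_{\eps,\delta}(\cC)\ge\frac{2^{r-5}}{\eps}\ln\frac{\eps}{8\delta}.
\]
\end{theorem}

Hence, for $\delta\le\min\{2^{-r},\eps^2/100\}$, the worst optimal error among spaces of rank at most $r$ is $\Theta(2^r\log(1/\delta)/\eps)$. Closure under intersection is necessary too.

\begin{proposition}\label{prop:closure}
For any $\delta\le\eps/60$, the quantity $\err_{\eps,\delta}(\cF)$ is unbounded over families $\cF$ of rank at most $2$.
\end{proposition}

The three lower bounds are proved in Appendix~\ref{app:lower}.

\section{Illustrative Applications}

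We now turn to two problems in which the objective is not assumed to be quasi-concave over a convexity space. The proofs are in Appendix~\ref{app:apps}.

\subsection{Private Constraint Satisfaction and Proper Learning}

Suppose each record is a constraint, that is, a subset of $\cU$ taken from a known collection $\cX$. The goal is an item that violates few constraints. Let $\cC$ consist of $\emptyset$, $\cU$ and all intersections of members of $\cX$. Let $\opt(D)$ be the least number of constraints that an item violates.

\begin{corollary}\label{cor:feas}
If $\cC$ has rank $r$, there is an $(\eps,\delta)$-private algorithm whose output, with probability at least $1-\eta$, violates at most
\[
  r!\cdot\opt(D)+\frac{(r+1)^{O(r)}}{\eps}\log\frac{2}{\delta\eta}
\]
constraints. Conversely, let $\cX=\cC$, fix $\eps<1/4$, and let $\delta\le1/(50n^2)$. Suppose an $(\eps,\delta)$-private algorithm satisfies at least one constraint, with probability at least $4/5$, whenever $\opt(D)=0$. Then $n=\Omega(\log^*r)$.
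\end{corollary}

So when each person may contribute any number of constraints, bounded rank is both necessary and sufficient for solving feasible instances privately with a bounded number of people.

The upper bound covers learning under any zero-one loss. Take $\cU$ to be the hypothesis class, and identify an example with the set of hypotheses that have zero loss on it. If a deterministic online learner always plays a member of $\cU$ and makes at most $M$ mistakes on realizable sequences, then $r\le M+1$ (Lemma~\ref{lem:online}). Exchanging one example for a fresh one shows that the expected population loss of a private algorithm is at most $e^\eps$ times its expected empirical loss, plus $\delta$. Corollary~\ref{cor:feas} therefore gives a proper private learner with expected loss $O(\alpha)+\delta$ on realizable distributions from
\[
  \frac{(M+2)^{O(M+1)}}{\alpha\eps}\log\frac2{\alpha\delta}
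\]
examples. This includes multiclass, set-valued and adversarially robust losses. For ordinary binary classification much better bounds are known~\cite{GGKM21,MY26}. Those rely on finite Littlestone dimension, whereas the loss class here may have unbounded VC dimension.

\subsection{Private Maximization on Graphs}

Let $\cU$ be the vertex set of a connected graph $G$, and let $\cF_G$ be the family of sets that induce connected subgraphs. An $\cF_G$-quasi-concave objective is unimodal: it has no local peaks apart from the global one. This family is usually not closed under intersection. Its rank is the treedepth of $G$, since~\eqref{eq:rank} is the recursion that defines treedepth.

Let $E_h$ be an error that can be attained with probability $11/12$, under $(\eps/3,\delta/2)$-privacy, for quasi-concave objectives on a line of $h$ points. By~\cite{CLNSS23} one can take $E_h=\widetilde O(2^{\log^*h})$, suppressing the privacy parameters.

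\begin{theorem}\label{thm:graph}
Let $\delta\le\eps/60$. There are absolute constants $c,C>0$ such that every connected graph $G$ with $K\ge2$ vertices and treewidth $w$ satisfies
\[
  \frac{c\ln w-C}{\eps}\ \le\ \err_{\eps,\delta}(\cF_G)\ \le\ 4E_K+\frac{C\ln(w/\delta)}{\eps}.
\]
A class of connected graphs admits range-independence if and only if it has bounded treedepth.
\end{theorem}

Unimodality on a graph of bounded treewidth is thus as helpful as on a line. On a square grid it improves on the exponential mechanism by at most a constant factor.

\section{Additional Related Work}

Corollary~\ref{cor:char} is a counterpart, for maximization, of the equivalence between private and online learning of binary classes~\cite{ABLMM22}. The quantitative picture is different. Moran and Yan~\cite{MY26} show that private learning costs nearly linearly in the Littlestone dimension, while Theorem~\ref{thm:tight} gives a cost exponential in the rank. For partial concept classes, online learnability does not imply private learnability, by constructions of D'Ambrosio and of Moran, Shlimovich and Yan (see the account in~\cite{YDL27}). Corollary~\ref{cor:feas} shows that the implication holds for all zero-one losses once the online learner is deterministic and proper.

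Dharangutte and Sanyal~\cite{DS27} and Yu, Deng and Liu~\cite{YDL27} recently characterized the sample complexity of private binary classification. Their arguments subsample the records. This is not available for a general objective, whose maximizers on a subsample may be unrelated to those on the full dataset.

Several of our tools are borrowed. Looking for a plateau of a rank along nested sets of near-optimal solutions is an idea of Ghazi, Golowich, Kumar and Manurangsi~\cite{GGKM21}. Subtracting the $(m+1)$-th largest score in Step~\ref{step:gap} follows the variant of the large margin mechanism in~\cite{BDRS18}. Lemma~\ref{lem:tree} recasts the doubling lower bound of~\cite{CLNSS23}, using the random prefixes of~\cite{BNSV15}. Lemma~\ref{lem:lift} uses mod-2 homology covers, which were used to construct metric embeddings in~\cite{AGS12}. The role of large girth parallels Willett's theorem that such graphs lack property~A~\cite{Wil11}. The lower bound in Theorem~\ref{thm:graph} embeds unstructured selection, whose hardness under approximate privacy is known~\cite{BU17}. To our knowledge, the iterated cores and the resulting characterization are new.

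\section{Conclusion and Future Work}

For intersection-closed assumptions on the near maximizers, a deep splitting tree is the only obstacle to range-independence. When there is none, the objective can be transformed into one with a large margin.

Rank determines whether the optimal error is bounded, and it determines the worst case, but it does not determine the error of each individual space. A finer invariant that does so would be valuable. We also do not know whether the bound in Corollary~\ref{cor:feas} can be made polynomial in $r$, or whether a randomized proper online learner is enough for private learning under every zero-one loss.

\appendix

\section{Privacy Analysis}\label{app:privacy}

We analyze the selection steps on their own, since they are used again in Appendix~\ref{app:apps}.

\begin{lemma}[Large margin selection]\label{lem:select}
Let $m\ge1$, and let the scores $q(y)\ge0$ each have sensitivity $2$. Then Steps~\ref{step:gap} and~\ref{step:draw} are $(\eps,\delta)$-private, and any item they return has $q(y)>0$. If $\max_yq(y)-q^{(m+1)}\ge\frac{12}\eps\ln\frac m{\delta\eta}$, they return $\bot$ with probability at most $\eta$.
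\end{lemma}

\begin{proof}
The order statistic $q^{(m+1)}$ has sensitivity $2$, so each $\bar q(y)$ has sensitivity $4$. At most $m$ items have positive weight. Let $w,w'$ be the weights on two neighboring datasets, let $Z,Z'$ be their totals, and put $b=e^{\eps/3}$. Every item satisfies $w(y)+1\le b(w'(y)+1)$. Summing over the items with $w(y)>0$ gives, for any $S\subseteq\cU\cup\{\bot\}$,
\[
  w(S)\le b\,w'(S)+m(b-1).
\]
The same holds with $w$ and $w'$ exchanged. Since $Z\ge m/\delta\ge m$, we get $Z'\le(2b-1)Z\le b^2Z$. Therefore
\[
  \frac{w(S)}Z\le b^3\frac{w'(S)}{Z'}+(b-1)\delta\le e^\eps\frac{w'(S)}{Z'}+\delta .
\]
An item of positive weight has $q(y)>q^{(m+1)}\ge0$. Under the last hypothesis, some item has weight at least $m/(\delta\eta)-1$. Then $Z\ge m/(\delta\eta)$, so $\bot$ has probability at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The brackets and the parameters $m,\lambda,\gamma$ do not depend on $D$. Minima and maxima of functions of sensitivity $1$ have sensitivity $1$. Each number in the definition of $q(y)$ is a difference of two such functions, so $q(y)$ has sensitivity $2$. Apply Lemma~\ref{lem:select}.
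\end{proof}

\section{Utility Analysis}\label{app:utility}

In this appendix, ``rank'' means $\ell$-rank.

\begin{lemma}\label{lem:mono}
If $A\subseteq B$ are convex, then $\rk_\ell(A)\le\rk_\ell(B)$. If their ranks are equal and positive, then $\core(B)\subseteq\core(A)$.
\end{lemma}

\begin{proof}
We may assume $|A|>\ell$. Let $y$ attain the minimum in~\eqref{eq:rank} for $B$. Every convex subset of $B\setminus\{y\}$ has rank at most $\rk_\ell(B)-1$. If $y\notin A$, this applies to $A$. If $y\in A$, querying $y$ in $A$ shows that $\rk_\ell(A)\le\rk_\ell(B)$. For the second claim, each set in the intersection defining $\core(A)$ also appears in the one defining $\core(B)$.
\end{proof}

\begin{lemma}[Sandwich lemma]\label{lem:sandwich}
Let $A\subseteq F\subseteq B$ be nonempty convex sets with $\sigma(A)=\sigma(B)$. Then $\emptyset\ne L(A)\cap L(B)\subseteq L(F)$.
\end{lemma}

\begin{proof}
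Write the common signature as $t_0>\dots>t_s$, so that $A^i$ and $B^i$ both have rank $t_i$ for $i\le s$. We claim that for each $i\le s$,
\[
  A^i\subseteq F^i\subseteq B^i\quad\text{or}\quad B^i\subseteq F^i\subseteq A^i .
\]
This holds for $i=0$. If it holds for $i$, then $F^i$ has rank $t_i$ by Lemma~\ref{lem:mono}. If also $i<s$, then $t_i\ge1$, so taking cores reverses both inclusions and gives the claim for $i+1$. In particular $F^0,\dots,F^s$ have the strictly decreasing ranks $t_0,\dots,t_s$.

If $t_s=0$, the three lists are $A^s$, $F^s$ and $B^s$. Then $L(A)\cap L(B)$ is the smaller of $A^s$ and $B^s$, which is nonempty and lies in $F^s$.

If $t_s\ge1$, let $P\subseteq Q$ be the sets $A^s,B^s$ in order of inclusion. By Lemma~\ref{lem:mono},
\[
  \core(Q)\subseteq\core(F^s)\subseteq\core(P)\subseteq P .
\]
The signatures of $A$ and $B$ end at index $s$, so $\core(Q)$ has rank $t_s$. It is therefore one of the sets whose intersection is $\core(P)$, and the three cores coincide. Hence the signature of $F$ also ends at index $s$, and the three lists are the same singleton.
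\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
For $j=0,\dots,2N$, let $\tau_j=g^*-j\lambda$ and $F_j=\{y:g(y)\ge\tau_j\}$. These sets are nonempty, convex and increasing in $j$.

\emph{At most $m$ items have $q(y)\ge\lambda$.} Let $(A,B)$ be a bracket that gives $y$ such a score. Put $a=\min_Ag$ and $b=\max\{g^*-\gamma,\max_{\cU\setminus B}g\}$. The interval $(b,a]$ has length at least $\lambda$ and lies in $(g^*-\gamma,g^*]$, so it contains some $\tau_j$. Then $A\subseteq F_j\subseteq B$, and Lemma~\ref{lem:sandwich} gives $y\in L(F_j)$. The lists $L(F_0),\dots,L(F_{2N})$ hold at most $m$ items in all. Hence $q^{(m+1)}<\lambda$.

\emph{Some item has $q(y)\ge2\lambda$.} The $2N+1$ sets $F_j$ have at most $N$ distinct signatures, so three indices share one. Thus $\sigma(F_i)=\sigma(F_j)$ for some $j\ge i+2$. By Lemma~\ref{lem:sandwich}, $(F_i,F_j)$ is a bracket for some $y$, and $q(y)\ge\tau_i-\tau_j\ge2\lambda$.

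By Lemma~\ref{lem:select}, with probability at least $1-\eta$ the algorithm returns an item $I$ with $q(I)>0$. Some bracket $(A,B)$ for $I$ then has $\min_Ag>g^*-\gamma$. As $I\in L(A)\subseteq A$, we have $g(I)>g^*-\gamma$.

For the bound on $\err_{\eps,\delta}(\cC)$, take $\ell=0$ and $\eta=1/4$, and replace $\bot$ by a fixed item.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

Here $\ell=0$ and $\delta\le\eps/60$. Put
\begin{equation}\label{eq:k}
  k=\Bigl\lfloor\frac1\eps\ln\frac\eps{8\delta}\Bigr\rfloor,
  \qquad\text{so that}\qquad k\ge2\quad\text{and}\quad e^{k\eps}\,\frac\delta\eps\le\frac18 .
\end{equation}
We use group privacy in the following form. If two inputs of an $(\eps,\delta)$-private rule are joined by $j$ steps between neighbors, the probabilities $p,p'$ of any event satisfy $p\le e^{j\eps}(p'+\delta/\eps)$. This follows by iterating the definition, since $\sum_{i<j}e^{i\eps}\le e^{j\eps}/\eps$.

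\subsection{From Datasets to Score Vectors}

An algorithm may inspect the dataset, and not only the vector $f(\cdot,D)$. The next lemma removes this advantage. Given a family $\cF$ and an integer $R\ge1$, let $\cG$ be the set of functions $\cU\to\{0,\dots,R\}$ whose superlevel sets are intersections of members of $\cF$.

\begin{lemma}\label{lem:lift}
If $\err_{\eps,\delta}(\cF)<R$, there is a randomized rule $M:\cG\to\cU$ with two properties.
\begin{enumerate}
\item If $g\in\cG$ is $\cF$-quasi-concave and $\max g=R$, then $\Pr(g(M(g))>0)\ge3/4$.
\item $M$ is $(\eps,\delta)$-private when $g,g'$ are regarded as neighbors if $\|g-g'\|_\infty\le1$.
\end{enumerate}
Moreover, for any integer $j$, any $g,g'\in\cG$ with $\|g-g'\|_\infty\le j$ are joined by $j$ such steps within $\cG$.
\end{lemma}

\begin{proof}
For the last claim use the functions $\min\{g+i,\ g'+j-i,\ R\}$ for $i=0,\dots,j$. So the graph on $\cG$ whose edges join distinct neighbors is connected. Let $E$ be its edge set and fix a vertex $g_0$.

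A dataset will be a vector $x\in\mathbb F_2^E$, viewed as a set of edges. Let $Z_g$ be the collection of edge sets whose odd-degree vertices are exactly $g_0$ and $g$, or that have no odd-degree vertex if $g=g_0$. Each $Z_g$ is nonempty by connectivity. Writing $|\cdot|$ for Hamming weight, define
\[
  f(y,x)=\min\{g(y)+|x+z| : g\in\cG,\ z\in Z_g\}.
\]
This has sensitivity $1$. If $x\in Z_g$ and $z\in Z_{g'}$ with $g\ne g'$, the odd-degree vertices of $x+z$ are $g$ and $g'$. So $x+z$ contains a path between them, and $|x+z|\ge\|g-g'\|_\infty$. It follows that $f(\cdot,x)=g$ for every $x\in Z_g$.

Let $\cA$ be a private algorithm for $f$ with error less than $R$, and let $M(g)=\cA(x)$ for a uniformly random $x\in Z_g$. The first property is immediate. If $e=\{g,g'\}$ is an edge, flipping coordinate $e$ is a bijection from $Z_g$ to $Z_{g'}$ that maps each dataset to a neighbor. Averaging the privacy inequality over this bijection gives the second property.
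\end{proof}

When $\cF$ is a convexity space, this $f$ is a minimum of quasi-concave functions. So Theorems~\ref{thm:lb} and~\ref{thm:tight} hold even for objectives that are quasi-concave on every dataset.

\subsection{Large Rank Forces Large Error}

\begin{lemma}\label{lem:split}
A convexity space of rank at least $2^c$ has a splitting tree of depth $c$.
\end{lemma}

\begin{proof}
We first show that for any convex $F,B$ there is a convex $F'\subseteq F\setminus B$ with
\[
  \rk(F')\ge\rk(F)-\rk(F\cap B).
\]
Induct on $\rk(F\cap B)$. If it is $0$, take $F'=F$. Otherwise let $y$ be an optimal query for $F\cap B$. By~\eqref{eq:rank}, some convex $G\subseteq F\setminus\{y\}$ has $\rk(G)\ge\rk(F)-1$. The set $G\cap B$ is a convex subset of $(F\cap B)\setminus\{y\}$, so its rank is at most $\rk(F\cap B)-1$. Apply the inductive hypothesis to $G$ and $B$.

By~\eqref{eq:rank}, a set of rank $t\ge1$ has a convex subset of rank exactly $t-1$. So a set $F$ of rank at least $2t$ contains a convex set $B$ of rank exactly $t$. By the previous paragraph it also contains a convex set of rank at least $t$ that is disjoint from $B$. Starting at $\cU$ and splitting $c$ times gives a tree whose sets all have positive rank, and hence are nonempty.
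\end{proof}

Define $c_0=\lceil\log_2(\eps/\delta)\rceil\ge6$, \ $c_{i+1}=c_i2^{c_i}$, and $R_i=2^i(k-1)+1$.

\begin{lemma}\label{lem:tree}
Any family $\cF$ with a splitting tree of depth $c_i$ has $\err_{\eps,\delta}(\cF)\ge R_i$.
\end{lemma}

\begin{proof}
Write $u\sqsubseteq v$ if the string $u$ is a prefix of $v$. A \emph{chain} is a sequence $u_1\sqsubseteq\dots\sqsubseteq u_R$ of binary strings of length at most $c$. Two chains are neighbors if $u_j\sqsubseteq u'_{j+1}$ and $u'_j\sqsubseteq u_{j+1}$ for all $j<R$. A \emph{$(c,R,p)$-solver} is an $(\eps,\delta)$-private rule that maps each chain to a string in $\{0,1\}^c$, extending $u_1$ with probability at least $p$.

\emph{Step 1: if $\cF$ has a splitting tree of depth $c$ and $\err_{\eps,\delta}(\cF)<R$, there is a $(c,R,3/4)$-solver.} We may take the root of the tree to be $\cU$. Map a chain to $g=\sum_j\mathbf 1_{F_{u_j}}$. This is $\cF$-quasi-concave with maximum $R$, and neighboring chains give functions at distance at most $1$. Let $y=M(g)$, with $M$ from Lemma~\ref{lem:lift}. The strings $u$ with $y\in F_u$ form a path from the root; output the longest, padded with zeros. If $g(y)>0$, then $y\in F_{u_1}$, so the output extends $u_1$.

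\emph{Step 2: for $R\ge2$, a $(c2^c,\,2R-1,\,p)$-solver gives a $(c,\,R,\,p-2^{-c})$-solver.} Identify $\{0,1\}^c$ with $\{0,\dots,2^c-1\}$. The extensions of $u_j$ form an interval $I_j=[a_j,b_j]$. Consider the nondecreasing sequence
\[
  (z_1,\dots,z_{2R-1})=(a_1,\dots,a_R,b_{R-1},\dots,b_1).
\]
For neighboring chains we have $I_{j+1}\subseteq I'_j$ and $I'_{j+1}\subseteq I_j$. These give $a'_j\le a_{j+1}$, \ $a'_R\le b_{R-1}$ and $b'_{j+1}\le b_j$. Hence $z'_j\le z_{j+1}$ for all $j<2R-1$, and symmetrically $z_j\le z'_{j+1}$.

Draw a uniformly random string $w$ made of $2^c$ blocks of $c$ bits. Run the given solver on the chain whose $j$-th entry is the first $z_j$ blocks of $w$. For each fixed $w$ this map preserves neighbors, so privacy is retained. Output the number of initial blocks on which the solver's answer agrees with $w$, capped at $2^c-1$. With probability at least $p$ this number is at least $a_1$. Block $b_1+1$ of $w$ is independent of the solver's input, so the number exceeds $b_1$ with probability at most $2^{-c}$.

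\emph{Step 3: there is no $(c_0,k,1/2)$-solver.} For $u\in\{0,1\}^{c_0}$, the chain $(u,\dots,u)$ reaches the chain of empty strings in $k$ steps, by emptying its entries from left to right. By group privacy and~\eqref{eq:k}, a solver run on the empty chain would output $u$ with probability at least $\frac38e^{-k\eps}$. There are $2^{c_0}\ge\eps/\delta\ge8e^{k\eps}$ choices of $u$, a contradiction.

Now suppose $\err_{\eps,\delta}(\cF)<R_i$. Apply Step 1, and then Step 2 a total of $i$ times, noting that $R_{j+1}=2R_j-1$. Since $\sum_j2^{-c_j}<1/4$, the result contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We have $4c_0\le\eps/\delta$ and $4c_{j+1}\le2^{4c_j}$. Hence $\log^*(2^{c_i})\le1+i+\log^*(\eps/\delta)$. For $i=\log^*r-\log^*(\eps/\delta)-2$ this is less than $\log^*r$, so $2^{c_i}<r$. Lemmas~\ref{lem:split} and~\ref{lem:tree} give $\err_{\eps,\delta}(\cC)\ge2^i(k-1)$. Finally, $k-1\ge(k+1)/3\ge\frac1{3\eps}\ln\frac\eps{8\delta}$.
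\end{proof}

\subsection{Balls in Graphs of Large Girth}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\rho=2^{r-4}$ and $\Delta=\lceil8e^{k\eps}\rceil$. Finite regular graphs of any degree at least $3$ and arbitrarily large girth exist~\cite{ES63}. Take a connected $\Delta$-regular graph of girth greater than $12\rho$, and let $\cU$ be its vertex set. Regard each edge as a segment of length $1$, and let $d$ be the resulting metric. Let $\cC$ consist of $\emptyset$, $\cU$, and the vertex sets of closed balls $B(p,s)$, where $p$ is any point of this metric space and $0\le s\le\rho$.

\emph{Closure under intersection.} Suppose $B(p,s)$ and $B(p',s')$ meet, and put $a=d(p,p')$. Both lie in $B(p,3\rho)$, which by the girth assumption is a tree whose path metric is $d$. If $a\le|s-s'|$, one ball contains the other. Otherwise, take a point that projects onto the segment $[p,p']$ at distance $u$ from $p$, and lies at distance $h$ from the segment. It belongs to both balls exactly when $u+h\le s$ and $a-u+h\le s'$. So the intersection is the ball of radius $(s+s'-a)/2$ centered on the segment at distance $(a+s-s')/2$ from $p$. In every case the intersection is a ball $B(p'',s'')$ with
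\begin{equation}\label{eq:ball}
  d(p,p'')+s''\le s .
\end{equation}

\emph{Rank.} We show by induction on $i\ge0$ that the vertex set of a ball of radius $s<\frac12+2^{i-1}$ has rank at most $i+2$. For $i=0$ the ball has at most two vertices. For $i\ge1$, assume it has a vertex, and query a vertex $v$ nearest to its center $p$. Any nonempty convex subset that avoids $v$ is the vertex set of a ball $B(p'',s'')$ satisfying~\eqref{eq:ball}, and
\[
  s''<d(p'',v)\le d(p'',p)+\tfrac12\le s-s''+\tfrac12 .
\]
So $s''<\frac12+2^{i-2}$, which completes the induction. Taking $i=r-3$ shows that all the balls have rank at most $r-1$. Hence $\rk(\cU)\le r$.

\emph{Error.} Suppose $\err_{\eps,\delta}(\cC)<R:=k\rho$, and take $M$ from Lemma~\ref{lem:lift}. For a vertex $v$, the function $g_v(y)=k\max\{\rho-d(v,y),0\}$ is quasi-concave with maximum $R$. Adjacent vertices $v,v'$ satisfy $\|g_v-g_{v'}\|_\infty\le k$. Choose a directed edge $(v,v')$ uniformly at random, and let
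\[
  S=\{y\in\cU: d(v,y)<\rho,\ d(v',y)=d(v,y)+1\}.
\]
If a vertex is within distance $\rho$ of $y$, at most one of its neighbors is closer to $y$, and the others are farther. Conditioning on $v$ and $M(g_v)$ therefore gives
\[
  \Pr(M(g_v)\in S)\ge\tfrac34\bigl(1-\tfrac1\Delta\bigr)>\tfrac12 .
\]
Conditioning on $v'$ and $M(g_{v'})$ gives $\Pr(M(g_{v'})\in S)\le1/\Delta$. Apply group privacy to each fixed edge and average. By~\eqref{eq:k}, the first probability is at most $e^{k\eps}/\Delta+1/8\le1/4$, a contradiction. So the error is at least $k\rho\ge\frac{2^{r-5}}\eps\ln\frac\eps{8\delta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
Use the same graph, with $\rho\ge2$. Let $\cF$ consist of $\emptyset$, $\cU$, and the vertex sets of balls that have a vertex as center and an integer radius in $[\rho/2,\rho]$. Suppose the member $B(v',s')$ lies inside the member $B(v,s)$. Walking $s'$ steps from $v'$ away from $v$ shows that $d(v,v')\le s-s'\le s'$, so $v\in B(v',s')$. Querying the center thus shows that each ball has rank $1$, and $\cF$ has rank at most $2$.

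The functions $\min\{g_v,k\rho/2\}$ are $\cF$-quasi-concave and are positive on the same vertices as $g_v$. The error argument above, with $R=k\rho/2$, gives $\err_{\eps,\delta}(\cF)\ge k\rho/2$. This is unbounded as $\rho$ grows.
\end{proof}

\section{Proofs for the Applications}\label{app:apps}

\subsection{Constraint Satisfaction}

\begin{proof}[Proof of Corollary~\ref{cor:feas}]
Let $\gamma$ be the error of Algorithm~\ref{alg:core} with $\ell=0$ and parameters $(\eps/(2r),\delta/r,\eta/2)$. For $T\subseteq[n]$, let $I_T=\bigcap_{i\notin T}D_i$, so that $I_{[n]}=\cU$. For $t=1,\dots,r$ define
\begin{align*}
  j_t&=\min\{|T|:\rk(I_T)\ge t\},\\
  f_t(y,D)&=\min\{|T|:\text{some convex }F\subseteq I_T\text{ has }\rk(F)\ge t\text{ and }y\notin F\}.
\end{align*}
Note that $j_1=\opt(D)$. Whether the second minimum ranges over an empty set does not depend on $D$; if it does, put $f_t(y,D)=n+\gamma$. Adding a changed index to $T$ shows that $f_t$ has sensitivity $1$. Its superlevel sets are intersections of convex sets, so it is quasi-concave.

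Run Algorithm~\ref{alg:core} on each $f_t$. Choose among the $r$ answers with the $(\eps/2)$-private exponential mechanism, scoring each by the number of constraints it satisfies. By basic composition this is $(\eps,\delta)$-private. Except with probability $\eta/2$, the last step loses at most $\frac4\eps\ln\frac{2r}\eta$~\cite{MT07}.

Let $\mu_t=\max_yf_t(y,D)$. We claim that
\begin{equation}\label{eq:helly}
  j_{t+1}\le(t+1)\mu_t\qquad\text{for }t<r .
\end{equation}
This is trivial if $\mu_t>n$. Otherwise every item is avoided by an \emph{eligible} set, meaning a convex set of rank at least $t$ that lies in some $I_T$ with $|T|\le\mu_t$. Take an eligible set $F_0$ of rank exactly $t$. While $F_0\cap\dots\cap F_{i-1}$ is nonempty, choose an eligible $F_i$ that avoids an optimal query for this intersection. Each step lowers the rank of the intersection, so we obtain at most $t+1$ eligible sets with no common item. Let $T$ be the union of their index sets. Then $I_T$ contains all of them, so each item of $I_T$ is avoided by a convex subset of rank at least $t$. Thus $\rk(I_T)\ge t+1$, which proves~\eqref{eq:helly}.

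Let $t$ be the first index with $\mu_t\ge j_t+\gamma$. One exists, because an item of $\core(\cU)$ shows that $\mu_r=n+\gamma$. For $i<t$, inequality~\eqref{eq:helly} gives $j_{i+1}/(i+1)!\le(j_i+\gamma)/i!$. Summing yields $j_t\le t!\,(\opt(D)+2\gamma)$. With probability at least $1-\eta/2$, the run on $f_t$ returns an item $y$ with $f_t(y,D)>j_t$. This item lies in the set $I_T$ that attains $j_t$, so it violates at most $j_t$ constraints. The upper bound follows.

For the converse we use the interior point lower bound of~\cite{BNSV15}. It states that, for fixed $\eps<1/4$ and $\delta\le1/(50n^2)$, an $(\eps,\delta)$-private algorithm that maps any $n$ numbers in $\{0,\dots,P-1\}$ to a number between their minimum and maximum, with probability at least $3/4$, requires $n=\Omega(\log^*P)$.

By Lemma~\ref{lem:split} there is a splitting tree of depth $5P$ with $P=\lfloor\frac15\log_2r\rfloor$. Draw a random string $w$ of $P$ blocks of five bits. Replace each number $z$ by the constraint $F_u$, where $u$ is the first $z$ blocks of $w$. These constraints have a common item. Run the assumed algorithm, convert its answer to a string as in Step 1 of Lemma~\ref{lem:tree}, and count agreeing blocks as in Step 2. The count is an interior point with probability at least $\frac45-\frac1{32}>\frac34$. Hence $n=\Omega(\log^*r)$.
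\end{proof}

\begin{lemma}\label{lem:online}
If a deterministic online learner that plays items of $\cU$ makes at most $M$ mistakes on every sequence of constraints with a common item, then $\cC$ has rank at most $M+1$.
\end{lemma}

\begin{proof}
Consider a sequence of $j\le M+1$ constraints on which the learner errs in every round, and let $I$ be their intersection. We show by downward induction on $j$ that $\rk(I)\le M+1-j$. If $j=M+1$, then $I=\emptyset$. Otherwise let $y$ be the learner's next item. Any nonempty convex $G\subseteq I\setminus\{y\}$ lies in a constraint that excludes $y$. Appending that constraint and using Lemma~\ref{lem:mono} gives $\rk(G)\le M-j$. Whether or not $y\in I$, it follows that $\rk(I)\le M+1-j$. The case $j=0$ is the lemma.
\end{proof}

\subsection{Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Upper bound.} Take a rooted tree decomposition with $h$ levels and nonempty bags of size at most $W$. We show that the error is at most $4E_h+O(\log(W/\delta)/\eps)$. The stated bound follows, since one can take $W=w+1$ and use $h=K$ levels, some possibly empty.

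Put $\lambda=\frac{36}\eps\ln\frac{24}\delta$ and $\Gamma=2E_h+\lambda$. With $g=f(\cdot,D)$, let $b(t)$ be the maximum of $g-\max g$ over the bag of node $t$. Let $\out(t)$ be the maximum of $b$ outside the subtree of $t$, which is $-\infty$ at the root. Define
\[
  s(t)=\max\bigl\{0,\ \min\{b(t)+2\Gamma,\ -\out(t)\}\bigr\}.
\]
This score has sensitivity $2$.

Suppose $g$ is unimodal. The bags that meet a connected set form a subtree, so every superlevel set of $b$ is connected. Let $t_0,\dots,t_p$ be the path from the root to a node with $b=0$. Nodes off this path have $\out=0$, and hence $s=0$. Along the path, $b$ and $\out$ are nondecreasing, and $\out(t_i)\le b(t_{i-1})$ by connectivity. So the first $t_i$ with $b(t_i)\ge-\Gamma$ has $s(t_i)\ge\Gamma$. Also, the function that assigns to each level the largest value of $s$ on that level is quasi-concave on the line of levels.

The algorithm has three stages. Each uses privacy parameter $\eps/3$ and fails with probability at most $1/12$, and the first two each use $\delta/2$. It first selects a level by quasi-concave maximization, losing at most $2E_h$. That level has one node with $s\ge\lambda$, and its other nodes have $s=0$. It then finds that node using Lemma~\ref{lem:select} with $m=1$. The node has $b>-2\Gamma$. Finally it runs the exponential mechanism on the node's bag, losing a further $O(\log(2W)/\eps)$.

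\emph{Lower bound.} By~\cite{CC16}, there is an absolute constant $a>0$ such that $G$ has an $m\times m$ grid minor with $m=\Omega(w^a)$. Put $J=\lfloor\log_{99}(m/6)\rfloor$ and $\kappa=\lfloor1/\eps\rfloor$. We may assume $J\ge1$, and we show that the error is at least $\kappa J$. Suppose otherwise, and take $M$ from Lemma~\ref{lem:lift} with $R=\kappa J$.

For $x\in\{0,\dots,J\}^m$, let $g_x$ equal $\kappa\max\{x_i,x_j\}$ on the branch set of grid position $(i,j)$, and $0$ on all other vertices. A superlevel set at a positive level is a union of crosses, each formed by row $i$ and column $i$ for some $i$, so it is connected. Let $Y(x)$ be a uniformly random one of the two grid coordinates of $M(g_x)$, or $1$ if that vertex is in no branch set.

Consider the walk on $\{0,\dots,J\}$ that moves up with probability $0.01$ and down with probability $0.99$, staying put when blocked. It is reversible, and its stationary law gives $J$ mass at least $99^{-J}/2\ge3/m$. Let $x$ have independent stationary coordinates, and obtain $x'$ by one step in each. Then $\max_ix_i=J$ with probability at least $0.95$, and $\|g_x-g_{x'}\|_\infty\le\kappa$. For $S=\{i:x'_i<x_i\}$ we get
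\[
  \Pr(Y(x)\in S)\ge0.95\cdot\tfrac34\cdot\tfrac12\cdot0.99>0.3 .
\]
By reversibility, $x$ is also one step of the walk from $x'$, so $\Pr(Y(x')\in S)\le0.01$. Group privacy bounds the first probability by $e\,(0.01+1/60)<0.1$, a contradiction.

\emph{Range-independence.} A graph of treedepth $d$ has a rooted tree decomposition with $W\le d$ and $h\le d$. The exponential mechanism gives $E_d=O(\log(2d)/\eps)$, so the error is $O(\log(d/\delta)/\eps)$. Conversely, any depth-first search tree of such a graph has at least $d$ levels, so the graph contains a path on $d$ vertices. Repeatedly halving this path gives a splitting tree of depth $\lfloor\log_2d\rfloor$ in $\cF_G$. By Lemma~\ref{lem:tree}, the error tends to infinity with $d$.
\end{proof}

\end{document}
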